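\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Distance Transform Gradient Density Estimation using the Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planar distance transform $S$ can be encoded in the wave function
$\phi=\exp(iS/\tau)$. Gurumoorthy and Rangarajan proved that, as
$\tau\to0$, the normalized power spectrum of $\phi$ assigns to each angular bin
the probability that $\nabla S$ points into that bin. We give a short proof of
their theorem from Parseval's identity, one integration by parts and the
triangle inequality. The domain is cut into $O(n)$ pieces according to the
gradient orientation. In the limit, the spectrum that these pieces place on the
wrong side of the bin boundary has total norm $O(n^{-1/2}\log n)$, and $n$ is
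arbitrary. The proof needs no stationary phase approximation, no characteristic
functions and no theorem on the convergence of measures.
\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{DENSITY ESTIMATION USING THE TRIANGLE INEQUALITY}{DENSITY ESTIMATION USING THE TRIANGLE INEQUALITY}

\section{Introduction}

Distance transforms are a standard way of describing shapes \cite{Osher}, and
histograms of gradient orientations are a standard feature in computer vision
\cite{Dalal}. For distinct points $Y_1,\ldots,Y_K\in\R^2$, the distance
transform and its \emph{complex wave representation} (CWR) are
\begin{equation}
S(X)\equiv\min_k|X-Y_k|,\qquad
\phi(X)\equiv\exp\left(\frac{iS(X)}{\tau}\right),
\end{equation}
where $\tau>0$ and $|\cdot|$ is the Euclidean length.

Gurumoorthy and Rangarajan \cite{GR} showed that the orientation histogram of
$\nabla S$ can be read off the power spectrum of $\phi$ as $\tau\to0$. They
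expand the power in a bin into a sixfold oscillatory integral. Its Hessian is
degenerate, so they apply the stationary phase approximation in stages, with
separate arguments for the Voronoi boundaries and for the interference between
cells. Later work with Banerjee \cite{GRB} and with Corring \cite{GRC} uses
stationary phase to treat smooth functions whose Hessians are nonsingular
almost everywhere.

\section{Main Contribution}

We give an elementary proof of the main theorem of \cite{GR}, restated as
Theorem~\ref{thm:main}, for the whole range of its parameters. The degeneracy
met in \cite{GR} arises because the values of $\nabla S$ lie on a circle. The
same fact makes our proof short: \emph{a circle can be cut into so few small
pieces that their errors may simply be added}. The power spectrum is never
expanded, so there are no interference terms to cancel.

The proof consists of Lemma~\ref{lem:conc} and the finite sum in
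Section~\ref{sec:proof}. It relies on two textbook facts \cite{Folland}, in
which $\|\cdot\|$ denotes the norm of $L^2(\R^2)$.
\begin{enumerate}
\item[(F1)] \emph{Parseval's identity.} If $f\in L^1\cap L^2$ and
$\hat f(\xi)=\frac1{2\pi}\int f(X)e^{-i\xi\cdot X}dX$, then
$\|\hat f\|=\|f\|$.
\item[(F2)] If $G\subset\R^2$ is open, the space $C_c^\infty(G)$ of smooth
functions with compact support in $G$ is dense in $L^2(G)$.
\end{enumerate}

\subsection{Related work in quantum mechanics}

In quantum mechanics, $a\exp(iS/\tau)$ is a WKB state and its power spectrum is
its momentum density. The classical limit of such a state is known to be the
phase space measure $|a|^2dX$ lifted to the graph of $\nabla S$; see Lions and
Paul \cite{LP}, Werner \cite{Werner}, and Markowich, Paul and Sparber
\cite{MPS}. The usual computation of this limit, combined with two limit
theorems from probability, gives the simplest earlier route to
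Theorem~\ref{thm:main} that we know. An informal version of that computation
appears in \cite{GRB,GRC}. We compare this route with ours in
Section~\ref{sec:adv}.

Both of our ingredients have classical antecedents. Lemma~\ref{lem:conc} is
Chebyshev's inequality applied to the kinetic energy of a WKB state, and the
use of kinetic energy to show concentration in momentum is familiar
\cite{MPS,GM}. Cutting a spectrum into $n$ pieces to gain a factor $n^{-1/2}$
is the device behind the Weyl--von Neumann theorem \cite[Section~X.2]{Kato}.
Our contribution is the observation that these two steps alone yield the bin
probabilities of a distance transform.

\section{The Density of the Gradient Orientations}

We work in the setting of \cite{GR}. Angles are taken modulo $2\pi$, and
$e_\theta\equiv(\cos\theta,\sin\theta)$. A bounded polygonal domain $\Omega$ of
area $L$ is divided into the Voronoi cells
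\[
\{Y_k+re_\theta:\ 0\le\theta<2\pi,\ 0\le r\le R_k(\theta)\},\qquad k=1,\ldots,K.
\]
Inside the $k$th cell and away from $Y_k$, we have $S=r$ and
$\nabla S=e_\theta$. The density of the gradient orientation is therefore
\begin{equation}
P(\theta)\equiv\frac1L\sum_{k=1}^K\frac{R_k^2(\theta)}2 .
\end{equation}
Since $\Omega$ is bounded, $M\equiv\sup P$ is finite.

Fix $0\le\epsilon<\frac12$. The trimmed domain $\Omega^\epsilon$ retains from
each cell the points with
$\epsilon R_k(\theta)\le r\le(1-\epsilon)R_k(\theta)$. For an arc $J$ of
angles, let $W_J$ be the part of $\Omega^\epsilon$ where $\theta\in J$. Its
area is
\[
\sum_{k=1}^K\int_J\int_{\epsilon R_k(\theta)}^{(1-\epsilon)R_k(\theta)}r\,dr\,d\theta
=L^\epsilon\int_JP(\theta)\,d\theta,
\qquad L^\epsilon\equiv(1-2\epsilon)L .
\]
Put $a_J\equiv\one_{W_J}/\sqrt{L^\epsilon}$, where $\one$ denotes an indicator
function. Let $|J|$ be the length of $J$ and $e_J$ the unit vector at its
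midpoint. The area formula, and the fact that a chord is no longer than its
arc, give
\begin{equation}
\|a_J\|^2=\int_JP(\theta)\,d\theta\le M|J|,\qquad
\|(\nabla S-e_J)a_J\|\le\frac{|J|}2\|a_J\|.
\label{eq:arc}
\end{equation}

\section{A Concentration Property of the Fourier Transform of the CWR}

By an \emph{amplitude} we mean a function $a\in L^2(\R^2)$ of bounded support
that does not depend on $\tau$. Define
\begin{equation}
T_\tau a(\xi)\equiv\frac1{2\pi\tau}\int_{\R^2}a(X)
\exp\left(\frac{i[S(X)-\xi\cdot X]}\tau\right)dX,
\end{equation}
componentwise if $a$ is vector valued. Since
$T_\tau a(\xi)=\tau^{-1}\widehat{a\phi}(\xi/\tau)$ and $|\phi|=1$, (F1) gives
\begin{equation}
\|T_\tau a\|=\|a\|.
\label{eq:parseval}
\end{equation}
The normalized Fourier transform and power spectrum of \cite{GR} are
\begin{equation}
F_\tau^\epsilon\equiv\frac{T_\tau\one_{\Omega^\epsilon}}{\sqrt{L^\epsilon}},
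\qquad
P_\tau^\epsilon(\tilde r,\omega)\equiv|F_\tau^\epsilon(\tilde re_\omega)|^2 .
\end{equation}
The following lemma says that where the gradient is close to a vector $v$, the
frequencies are mostly close to $v$ as well.

\begin{lemma}
\label{lem:conc}
Let $E\subset\R^2$ be measurable, and suppose that $\one_E$ is constant on the
open disc with center $v$ and radius $d>0$. Then every amplitude $a$ satisfies
\begin{equation}
\limsup_{\tau\to0}\big\|(\one_E-\one_E(v))\,T_\tau a\big\|
\le\frac1d\,\|(\nabla S-v)a\| .
\end{equation}
\end{lemma}

\begin{proof}
Let $G$ be the plane with the points $Y_k$ and their pairwise perpendicular
bisectors removed. Then $G$ is open, its complement has area zero, and $S$ is
smooth on $G$. For $b\in C_c^\infty(G)$, the gradient of
$b\exp(i[S-\xi\cdot X]/\tau)$ integrates to zero, which means that
\begin{equation}
(\xi-v)\,T_\tau b=T_\tau\big[(\nabla S-v)b-i\tau\nabla b\big].
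\label{eq:parts}
\end{equation}
The function $m\equiv\one_E-\one_E(v)$ satisfies both $|m(\xi)|\le1$ and
$|m(\xi)|\le|\xi-v|/d$. Use the first bound on $T_\tau(a-b)$ and the second on
$T_\tau b$. By Equations~\ref{eq:parseval} and \ref{eq:parts},
\[
\|m\,T_\tau a\|\le\|a-b\|+\frac1d\|(\nabla S-v)b\|+\frac\tau d\|\nabla b\| .
\]
Let $\tau\to0$, and then let $b\to a$ in $L^2$ using (F2). As $\nabla S$ is
bounded, the lemma follows.
\end{proof}

\section{From Spatial Frequencies to Histogram Bins}

We now come to the main theorem. It is stated in \cite{GR} for $\epsilon>0$;
the proof below also covers the untrimmed domain.

\begin{theorem}
\label{thm:main}
Let $0\le\epsilon<\frac12$, $0<\delta<1$, $\omega_0\in[0,2\pi)$ and
$0<\Delta<2\pi$. Then
\begin{equation}
\lim_{\tau\to0}\int_{\omega_0}^{\omega_0+\Delta}\int_{1-\delta}^{1+\delta}
P_\tau^\epsilon(\tilde r,\omega)\,\tilde r\,d\tilde r\,d\omega
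=\int_{\omega_0}^{\omega_0+\Delta}P(\omega)\,d\omega .
\label{eq:main}
\end{equation}
\end{theorem}

\subsection{An Intuitive Picture of Theorem~\ref{thm:main}}

Sort the points of the domain into about $n$ pieces by gradient orientation.
Each piece carries a wave of norm about $n^{-1/2}$, and its gradient is constant
to within about $n^{-1}$. By Lemma~\ref{lem:conc}, the part of its spectrum
that crosses the bin boundary typically has norm about $n^{-3/2}$. Even if all
$n$ of these errors interfere constructively, they add up to only $n^{-1/2}$.
The pieces near the two ends of the bin leak more, and this costs a logarithm.

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

Denote the orientation bin and the frequency bin by
\[
A\equiv[\omega_0,\omega_0+\Delta],\qquad
E\equiv\{\tilde re_\omega:\ \omega\in A,\ |\tilde r-1|\le\delta\}.
\]

\begin{proof}
The double integral in Equation~\ref{eq:main} is
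$\|\one_EF_\tau^\epsilon\|^2$. By Equations~\ref{eq:arc} and
\ref{eq:parseval}, the right side is $\|T_\tau a_A\|^2$ for every $\tau$. It
therefore suffices to show that
\begin{equation}
\lim_{\tau\to0}\|\one_EF_\tau^\epsilon-T_\tau a_A\|=0 .
\label{eq:strong}
\end{equation}

Cut $A$ into $2n$ equal arcs, and do the same with its complementary arc. This
gives $4n$ arcs $J$, each of length at most $\pi/n$. Summing $T_\tau a_J$ over
all of them gives $F_\tau^\epsilon$, and summing over those with $e_J\in E$
gives $T_\tau a_A$. Hence
\begin{equation}
\one_EF_\tau^\epsilon-T_\tau a_A=\sum_J(\one_E-\one_E(e_J))\,T_\tau a_J .
\label{eq:split}
\end{equation}

Say that $J$ has \emph{rank} $j$ if it is the $j$th arc counted from the nearer
endpoint of $A$. Each rank $1,\ldots,n$ occurs four times. The angle from $e_J$
to that endpoint is $s=(j-\frac12)|J|\le\pi$. The boundary of $E$ lies on two
circles, at distance $\delta$ from $e_J$, and on two rays from the origin, at
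distance at least $\sin(\min\{s,\pi/2\})\ge s/\pi$ from $e_J$. So
Lemma~\ref{lem:conc} applies with $v=e_J$ and $d=\delta s/\pi$, and
Equation~\ref{eq:arc} gives
\begin{equation}
\limsup_{\tau\to0}\big\|(\one_E-\one_E(e_J))\,T_\tau a_J\big\|
\le\frac\pi{\delta s}\cdot\frac{|J|}2\|a_J\|
=\frac\pi\delta\cdot\frac{\|a_J\|}{2j-1}.
\label{eq:term}
\end{equation}
Since $\|a_J\|\le\sqrt{\pi M/n}$, the triangle inequality applied to
Equation~\ref{eq:split} yields
\[
\limsup_{\tau\to0}\|\one_EF_\tau^\epsilon-T_\tau a_A\|
\le\frac{4\pi}\delta\sqrt{\frac{\pi M}n}\sum_{j=1}^n\frac1{2j-1}
\le\frac{4\pi\sqrt{\pi M}}\delta\cdot\frac{1+\log n}{\sqrt n}.
\]
The left side does not depend on $n$. Letting $n\to\infty$ proves
Equation~\ref{eq:strong}.
\end{proof}

\section{Results Stemming from the Proof}

We first recover the version in \cite{GR} that has no radial cutoff.

\begin{corollary}
Equation~\ref{eq:main} remains true when $\tilde r$ is integrated over
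$(0,\infty)$.
\end{corollary}

\begin{proof}
Take $E=\{\tilde re_\omega:\omega\in A,\ \tilde r\ge0\}$ in
Section~\ref{sec:proof}. Its boundary consists of the two rays alone, so the
same radii $d$ can be used.
\end{proof}

Signed distance functions and distance functions of curves are proposed in
\cite{GR} as extensions. The corresponding limit is an instance of the
classical limit of WKB states \cite{LP,Werner}, and our argument reaches it
with little change.

\begin{proposition}
Let $S:\R^2\to\R$ be Lipschitz, and let $\Omega$ be a bounded measurable set of
area $L>0$ on which $\nabla S(X)=e_{\Theta(X)}$ is a unit vector almost
everywhere. Let $A$ and $E$ be as in Section~\ref{sec:proof}, and suppose that
$\Theta$ equals an endpoint of $A$ only on a set of area zero. Then
\begin{equation}
\lim_{\tau\to0}\int_E|T_\tau\one_\Omega(\xi)|^2d\xi
=\operatorname{area}\{X\in\Omega:\Theta(X)\in A\}.
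\end{equation}
\end{proposition}

\begin{proof}
Lipschitz functions have bounded gradients and are absolutely continuous on
lines, so the proof of Lemma~\ref{lem:conc} is valid with $G=\R^2$. Use
half-open arcs $J$, and let $a_J$ be $L^{-1/2}$ times the indicator of
$\{X\in\Omega:\Theta(X)\in J\}$. Equations~\ref{eq:split} and \ref{eq:term}
hold with $L^{-1/2}T_\tau\one_\Omega$ in place of $F_\tau^\epsilon$. It remains
to check that $\sum_J\|a_J\|/(2j-1)\to0$ as $n\to\infty$.

Fix $N\ge1$. The $4N$ arcs of rank at most $N$ shrink to the endpoints of $A$,
so their terms tend to zero. Since $\sum_J\|a_J\|^2=1$, the Cauchy--Schwarz
inequality bounds the sum of the other terms by
$\big(4\sum_{j>N}(2j-1)^{-2}\big)^{1/2}\le N^{-1/2}$. Now let $N\to\infty$.
\end{proof}

\section{Significance of the proof and concluding remarks}

Equation~\ref{eq:strong} says more than the theorem. Restricting the wave to
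the frequencies in a bin produces, up to an error that vanishes in norm, the
same \emph{function} as restricting it to the points whose gradients lie in
that bin. Theorem~\ref{thm:main} compares only the norms of these two
functions.

\subsection{Advantages of the argument}
\label{sec:adv}

In contrast to \cite{GR}, we use no asymptotic expansion and no second
derivative of $S$. The Voronoi boundaries enter only as a set of area zero, and
the triangle inequality absorbs all interference between cells.

The more demanding comparison is with the semiclassical route. In its shortest
form, it sets $f=\one_{\Omega^\epsilon}\phi/\sqrt{L^\epsilon}$ and uses
Parseval's identity and dominated convergence to obtain, for every $h\in\R^2$,
\[
\int e^{ih\cdot\xi}|F_\tau^\epsilon(\xi)|^2d\xi
=\int f(X+\tau h)\overline{f(X)}\,dX
\longrightarrow\frac1{L^\epsilon}\int_{\Omega^\epsilon}e^{ih\cdot\nabla S}dX .
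\]
This is not yet a statement about bins, and it cannot be integrated directly
against the Fourier transform of $\one_E$, which is not integrable. One invokes
L\'evy's continuity theorem in the plane to obtain weak convergence, and then
the portmanteau theorem to pass to $E$ \cite[Section~29]{Billingsley}.

That route is brief on the page because the passage to bins is left to these
two theorems. Their usual proofs require a tightness estimate, a selection
theorem, the uniqueness theorem for characteristic functions, and the
approximation of indicators by continuous functions. In our proof,
Lemma~\ref{lem:conc} takes the place of the displayed computation, and one
finite sum takes the place of all the rest.

\subsection{Limitations and possible extensions}

The semiclassical route is more general, since it applies to arbitrary gradient
fields in any dimension. Our count uses the fact that the gradients lie on a
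curve. For a distance transform in three dimensions, the unit sphere requires
about $n^2$ patches of diameter $1/n$, and the sum of the bounds from
Lemma~\ref{lem:conc} no longer tends to zero. Iterating
Equation~\ref{eq:parts} is the natural way to gain further powers of $1/n$. In
the plane, one integration by parts is enough.

\begin{thebibliography}{99}

\bibitem{Billingsley}
{\sc P.~Billingsley}, {\em Probability and Measure}, 3rd ed., Wiley, New York,
1995.

\bibitem{Dalal}
{\sc N.~Dalal and B.~Triggs}, {\em Histograms of oriented gradients for human
detection}, in IEEE Conference on Computer Vision and Pattern Recognition,
2005, pp.~886--893.

\bibitem{Folland}
{\sc G.~B. Folland}, {\em Real Analysis: Modern Techniques and Their
Applications}, 2nd ed., Wiley, New York, 1999.

\bibitem{GM}
{\sc F.~Golse and J.~M\"oller}, {\em Quantum velocity averaging (or not\ldots)
in the semiclassical regime}, arXiv:2503.09924.

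\bibitem{GR}
{\sc K.~S. Gurumoorthy and A.~Rangarajan}, {\em Distance transform gradient
density estimation using the stationary phase approximation}, arXiv:1104.3621.

\bibitem{GRB}
{\sc K.~S. Gurumoorthy, A.~Rangarajan, and A.~Banerjee}, {\em An application of
the stationary phase method for estimating probability densities of function
derivatives}, arXiv:1108.1783.

\bibitem{GRC}
{\sc K.~S. Gurumoorthy, A.~Rangarajan, and J.~Corring}, {\em Gradient density
estimation in arbitrary finite dimensions using the method of stationary
phase}, arXiv:1211.3038.

\bibitem{Kato}
{\sc T.~Kato}, {\em Perturbation Theory for Linear Operators}, 2nd ed.,
Springer, Berlin, 1976.

\bibitem{LP}
{\sc P.-L. Lions and T.~Paul}, {\em Sur les mesures de Wigner}, Rev. Mat.
Iberoamericana, 9 (1993), pp.~553--618.

\bibitem{MPS}
{\sc P.~Markowich, T.~Paul, and C.~Sparber}, {\em Bohmian measures and their
classical limit}, arXiv:0911.2132.

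\bibitem{Osher}
{\sc S.~Osher and R.~Fedkiw}, {\em Level Set Methods and Dynamic Implicit
Surfaces}, Springer, New York, 2003.

\bibitem{Werner}
{\sc R.~F. Werner}, {\em The classical limit of quantum theory},
arXiv:quant-ph/9504016.

\end{thebibliography}

\end{document}
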